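# Min-Max Continuous Location with Many Demand Points: A Square-Root Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the maximum of $n$ Lipschitz quasiconvex functions on $\mathbb R^s$ to relative accuracy $\varepsilon$, and we count evaluations of the individual functions and their level-set normals. Put $\ell=\log(s/\varepsilon)$. The convergence rate proved by Frenk, Gromicho, and Zhang corresponds to $O(ns^2\ell)$ evaluations, and known cutting-plane and sampling methods reduce $s^2$ to $s$. We give a randomized algorithm which uses $O(n\min\{s,\sqrt s\,\ell^2\log n\})$ evaluations, plus a term polynomial in $s$ and $\ell$ and independent of $n$. For convex functions with subgradients, $\ell^2$ becomes $\ell$. We also prove a lower bound for randomized algorithms, valid already for the center problem with gauges. If $n$ is a sufficiently large fixed power of $s$ and $\varepsilon=s^{-c}$ with fixed $c\ge2$, the two bounds show that the complexity is $n\sqrt s$ up to logarithmic factors.

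**Key Words.** Location theory, min-max programming, quasiconvexity, random sampling, path following, oracle complexity.

## 1. Introduction

Suppose that a facility $x\in\mathbb R^s$, $s\ge2$, has to serve distinct demand points $d_1,\dots,d_n$, $n\ge2$. Its distance to $d_j$ is $\gamma_j(x-d_j)$, where $\gamma_j$ is the gauge of a compact convex neighborhood of the origin. Collect these distances in a vector $\gamma(x)$, and let $\varphi_i(x):=f_i(\gamma(x))$ be the disutility of the $i$th customer. Frenk, Gromicho, and Zhang (Ref. 1) study the problem

$$\text{(P)}\qquad \varphi^*:=\min_x\varphi(x),\qquad \varphi:=\max_{1\le i\le n}\varphi_i .$$

Their functions $f_i$ are nondecreasing, differentiable, and quasiconvex, so each $\varphi_i$ is quasiconvex. If the gradients of the $f_i$ are locally bounded, each $\varphi_i$ is also Lipschitz on bounded sets.

Let $L$ be a Lipschitz constant and $r$ the radius of a known ball containing a solution. The main result of Ref. 1, its Theorem 3.1, shows that the error of an ellipsoid algorithm after $m$ steps is at most $Lr\exp(-m/(2s^2))$ for large $m$. Deep cuts contribute a further factor, which depends on the run. This rate corresponds to $O(s^2\log(1/\varepsilon))$ steps for an error of $\varepsilon Lr$, and each objective cut evaluates all $n$ disutilities.

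We count these evaluations separately. A *call* specifies $i$ and $x$. It returns $\varphi_i(x)$ and a vector $g$ such that

$$\varphi_i(y)<\varphi_i(x)\quad\Longrightarrow\quad\langle g,y-x\rangle<0. \tag{1}$$

For convex $\varphi_i$, any subgradient has this property. In the location model, the chain-rule vectors of Ref. 1 have it when the gradients of the $f_i$ do not vanish. This is the condition under which Lemma 2.1 of Ref. 1 identifies stationary points with solutions. A *sweep* consists of one call for each $i$ at the same point. Calls are a natural measure of work when $f_i$ depends only on the $i$th distance, as in the experiments of Ref. 1.

Two known approaches improve on Ref. 1. Optimal cutting-plane methods need $O(s\ell)$ sweeps, where $\ell:=\log(s/\varepsilon)$ (Refs. 2–5). The factor $s$ is unavoidable for a method which sees only values and subgradients of the maximum $\varphi$ (Ref. 2). Clarkson's sampling method (Ref. 6), which extends to quasiconvex programs (Ref. 7), needs $O(s)$ sweeps besides its work on smaller subproblems. To our knowledge, $ns$ is the best leading term available at high accuracy.

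Better bounds are known in other settings. For convex functions, Carmon, Jambulapati, Jin, and Sidford (Ref. 8) obtain the leading term $n\varepsilon^{-2/3}$ up to logarithms, which is useful at low accuracy. For explicitly given linear constraints, the method of Lee and Sidford (Ref. 9) takes about $\sqrt s$ iterations per digit. It uses a barrier built from the coefficients of all the constraints.

We obtain a square-root dependence for general Lipschitz quasiconvex functions. Theorem 3.1 below gives a randomized algorithm with

$$O\big(n\min\{s,\sqrt s\,\ell^2\log n\}\big)+(s\ell)^{O(1)}$$

calls, and with $\ell$ in place of $\ell^2$ in the convex case. Theorem 4.1 shows that $\sqrt s$ cannot be replaced by a smaller power when the gauges are accessible only through calls. The gain over earlier bounds occurs when $s$ is large compared with the logarithmic factors and $n$ exceeds a polynomial in $s\ell$. We claim no gain for planar problems, and we do not analyze arithmetic cost.

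The algorithm rests on the following observation. Intersect a small random sample of the constraints, and draw a few points from an exponential distribution on this intersection. These points violate only a small fraction of all the constraints. With high probability, however, they expose every constraint which cuts a fixed multiple of the covariance ellipsoid. A few sweeps therefore reduce the problem on this ellipsoid to a much smaller one, and this suffices for one path-following step.

Sampling constraints is Clarkson's idea. The use of exponential distributions with about $\sqrt s$ temperature changes per digit is due to Kalai and Vempala (Ref. 10), and its relation to interior-point methods is developed in Refs. 11 and 12. Proximal path following appears in Ref. 13. Our contributions are the use of the samples to discard most constraints during each step, and the lower bound.

Section 2 collects properties of the distributions, Section 3 presents the algorithm, and Section 4 contains the lower bound.

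## 2. Properties

Write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for the closed unit ball. Throughout, $0<\varepsilon\le1/2$, and constants in $O(\cdot)$ are absolute.

For a convex body $\mathcal P\subseteq\mathbb R^s$ and $\theta\in\mathbb R^s$, let $\mu_\theta$ be the probability measure on $\mathcal P$ with density proportional to $e^{-\langle\theta,x\rangle}$. Denote its mean by $m(\theta)$ and its covariance matrix by $\Sigma(\theta)$. We measure slopes $v$ and displacements $x$ by the dual norms

$$\|v\|_\theta:=\langle v,\Sigma(\theta)v\rangle^{1/2},\qquad \|x\|_\theta^*:=\langle x,\Sigma(\theta)^{-1}x\rangle^{1/2},$$

and we put

$$\mathcal E(\theta):=\{x:\|x-m(\theta)\|_\theta^*\le1/10\}.$$

**Lemma 2.1.** See Refs. 10, 11, 14, and 15. For every $\theta$,

$$\|\theta\|_\theta\le\sqrt s,\qquad \langle\theta,m(\theta)-z\rangle\le s\quad\text{for all }z\in\mathcal P. \tag{2}$$

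If $\rho:=\|v\|_\theta<1$, then

$$(1-\rho)^2\Sigma(\theta)\preceq\Sigma(\theta+v)\preceq(1-\rho)^{-2}\Sigma(\theta), \tag{3}$$

$$\|m(\theta+v)-m(\theta)+\Sigma(\theta)v\|_\theta^*\le\rho^2/(1-\rho). \tag{4}$$

The first inequality in (2) is the bound $s$ on the variance of the logarithm of a log-concave density (Ref. 14). The second is from Ref. 10. The function $\theta\mapsto\log\int_{\mathcal P}e^{-\langle\theta,x\rangle}dx$ has gradient $-m$ and Hessian $\Sigma$, and it is self-concordant (Ref. 11). Thus (3) is the usual Hessian comparison (Ref. 15), and (4) follows by integration.

The next result is a form of the robust Grünbaum inequality of Bertsimas and Vempala (Ref. 16).

**Lemma 2.2.** If a nonempty closed convex set $\mathcal C$ does not contain $\mathcal E(\theta)$, then $\mu_\theta(\mathcal C)\le3/4$. In particular, $\mathcal E(\theta)\subseteq\mathcal P$.

**Proof.** Separate a point of $\mathcal E(\theta)$ from $\mathcal C$. This gives $v$ with $\|v\|_\theta=1$ and $\langle v,x-m(\theta)\rangle<1/10$ on $\mathcal C$. Under $\mu_\theta$, the variable $Y=\langle v,X-m(\theta)\rangle$ is log-concave with mean zero and variance one. Its density is at most one, and $\Pr(Y\ge0)\ge1/e$ (Ref. 17). Hence $\Pr(Y\ge1/10)\ge1/e-1/10>1/4$. □

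Now let $\mathcal C_1,\dots,\mathcal C_n\subseteq3\mathcal B$ be closed convex sets whose intersection contains a ball of radius $\varepsilon$. For a collection $J$ of indices, write $\mathcal C_J:=\bigcap_{i\in J}\mathcal C_i$.

**Lemma 2.3.** Let $R$ consist of $N_0$ independent uniform indices, and take $\mathcal P:=\mathcal C_R$. Let $\theta$ be a random vector, possibly depending on $R$, with $|\theta|\le\Theta$. Given $R$ and $\theta$, draw $X$ from $\mu_\theta$. For $0<\eta\le1$, the probability that $X$ lies outside more than $\eta n$ of the sets $\mathcal C_i$ is at most

$$e\,[3(1+6\Theta)/\varepsilon]^s\,e^{-\eta N_0}.$$

**Proof.** Let $\mathcal Z$ be the set of points of $3\mathcal B$ lying outside more than $\eta n$ sets. Each such point belongs to $\mathcal P$ with probability at most $e^{-\eta N_0}$. By Fubini's theorem,

$$\mathbb E\,\mathrm{vol}(\mathcal Z\cap\mathcal P)\le e^{-\eta N_0}\,\mathrm{vol}(3\mathcal B).$$

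Let $x_0$ maximize the density of $\mu_\theta$. On $x_0+(\mathcal P-x_0)/(1+6\Theta)$, the density is at least $1/e$ times its maximum. The maximum is therefore at most $e(1+6\Theta)^s/\mathrm{vol}(\varepsilon\mathcal B)$, for every $R$ and $\theta$. Multiplying the two bounds proves the claim. □

A *separation oracle* for $\mathcal C$ decides whether $x\in\mathcal C$. If not, it returns $g\ne0$ with $\langle g,y-x\rangle\le0$ on $\mathcal C$. We use the following standard procedures.

**Lemma 2.4.** See Refs. 2, 18, and 19. Let $\mathcal C\subseteq3\mathcal B$ be a convex body given by a separation oracle and containing some ball of radius $\varepsilon$. Let $0<\delta\le1/2$.

(a) Given $x\in3\mathcal B$, one can find $y\in\mathcal C$ with $|x-y|\le\mathrm{dist}(x,\mathcal C)+\delta$. The number of calls is polynomial in $s$, $\ell$, and $\log(1/\delta)$.

(b) For $\mathcal P=\mathcal C$, one can sample from a law within total variation distance $\delta$ of $\mu_\theta$. The number of calls is polynomial in $s$, $\ell$, $\log(2+|\theta|)$, and $1/\delta$.

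(c) A convex function on $\mathcal B$ with Lipschitz constant $G\ge1$ can be minimized within $\delta$ from approximate values. The number of values and their required number of correct digits are polynomial in $s$ and $\log(G/\delta)$.

(d) A quasiconvex function on $\mathcal B$ with Lipschitz constant one can be minimized within $\delta$ from $O(s^2\log(2/\delta))$ values and vectors satisfying (1).

Parts (a), (c), and (d) are applications of the ellipsoid method. In (b), the shallow-cut ellipsoid method finds a ball in $\mathcal C$, after which log-concave rounding and sampling apply.

## 3. Sampling and Path-Following Algorithm

We need only the following properties of (P).

**Assumption 3.1.** Each $\varphi_i$ is quasiconvex and has Lipschitz constant $L$ on $a_0+2r\mathcal B$. Problem (P) has a solution $x^*\in a_0+r\mathcal B$. The data $a_0,r,L$ are known.

We first treat an auxiliary problem. Let the sets $\mathcal C_i$ be as in Lemma 2.3, each given by a separation oracle, and let $\mathcal C$ be their intersection. Given $c$ with $|c|\le1$, put

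$$F_J(x):=\langle c,x\rangle+2\max_{i\in J}\mathrm{dist}(x,\mathcal C_i),\qquad F:=F_{\{1,\dots,n\}},$$

where an empty maximum is zero. These functions are convex with Lipschitz constant 3. We seek $y$ satisfying

$$F(y)\le\min_{z\in\mathcal C}\langle c,z\rangle+\varepsilon. \tag{5}$$

Let $\beta>0$ be a small absolute constant and $\kappa:=\beta^2/\sqrt s$. The sample sizes $N_0,N_1,q$ will be chosen in Lemma 3.2.

**Algorithm 3.1.**

Step 0. Draw a collection $R$ of $N_0$ independent uniform indices. Set $\mathcal P:=\mathcal C_R$, $\theta:=0$, and $t:=\beta/9$.

Step 1. Draw $N_1$ independent points from $\mu_\theta$. Let $a$ and $A$ be their empirical mean and covariance, and put
$$\widehat{\mathcal E}:=\{x:\langle x-a,A^{-1}(x-a)\rangle\le1/400\}.$$

Step 2. Draw $q$ further independent points from $\mu_\theta$, and make a sweep at each. Let $J$ consist of the indices $i$ for which at least one of these points lies outside $\mathcal C_i$.

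Step 3. Find $y\in\widehat{\mathcal E}$ which minimizes, within $\beta^4$, the function
$$Q_J(x):=tF_J(x)-\langle\theta,x\rangle+\tfrac12\langle x-a,A^{-1}(x-a)\rangle$$
on $\widehat{\mathcal E}$. If $t\ge3s/\varepsilon$, return $y$.

Step 4. Let $\theta'$ be the projection of $\theta-A^{-1}(y-a)$ onto $3t\mathcal B$ in the norm $\langle v,Av\rangle^{1/2}$. Replace $(\theta,t)$ by $((1+\kappa)\theta',(1+\kappa)t)$, and go to Step 1.

The number of iterations is $T=O(\sqrt s\,\ell)$. Throughout the run, $t\le6s/\varepsilon$ and $|\theta|\le3t$.

Call $(\theta,t)$ *centered* if there exist $x\in\mathbb R^s$ and $g\in t\,\partial F(x)$ with

$$\|x-m(\theta)\|_\theta^*+\|g-\theta\|_\theta\le\beta. \tag{6}$$

The initial pair is centered: take $x=m(0)$, and use $|g|\le3t$ and $\Sigma(0)\preceq9I$. Call an iteration *accurate* if

$$\|a-m(\theta)\|_\theta^*\le\beta^2,\qquad (1-\beta^2)\Sigma(\theta)\preceq A\preceq(1+\beta^2)\Sigma(\theta), \tag{7}$$

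$$\mathcal E(\theta)\subseteq\mathcal C_i\quad\text{for every }i\notin J. \tag{8}$$

**Lemma 3.1.** If $\beta$ is a sufficiently small absolute constant, then an accurate iteration which starts from a centered pair produces a centered pair. Its point $y$ satisfies

$$y\in\mathcal P,\qquad F(y)\le\min_{\mathcal P}F+3s/t.$$

**Proof.** Write $m=m(\theta)$ and $\Sigma=\Sigma(\theta)$. Error terms for slopes are measured in $\|\cdot\|_\theta$, and those for points in $\|\cdot\|_\theta^*$. Their implied constants do not depend on $\beta$.

By (7) and Lemma 2.2, we have $\widehat{\mathcal E}\subseteq\mathcal E(\theta)\subseteq\mathcal P$. By (8), $F_J=F$ on $\widehat{\mathcal E}$.

Define $Q$ like $Q_J$, with $F$ in place of $F_J$, and let $y^*$ minimize $Q$ on $\mathbb R^s$. The function $Q$ is strongly convex with modulus $1/2$ in $\|\cdot\|_\theta^*$. At the point $x$ of (6), it has the subgradient

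$$g-\theta+A^{-1}(x-a)=O(\beta).$$

Thus $y^*-x=O(\beta)$ and $y^*-a=O(\beta)$. For small $\beta$, this gives $y^*\in\widehat{\mathcal E}$. Since $Q_J=Q$ there,

$$Q(y)\le Q(y^*)+\beta^4,\qquad y-y^*=O(\beta^2). \tag{9}$$

The optimality condition at $y^*$ is

$$g^*:=\theta-A^{-1}(y^*-a)\in t\,\partial F(y^*)\subseteq3t\mathcal B.$$

The projection in Step 4 is nonexpansive in its own norm, so (7) and (9) give $\theta'-g^*=O(\beta^2)$. By (2), $\kappa\|\theta\|_\theta\le\beta^2$. Hence the new slope $\theta^+=(1+\kappa)\theta'$ satisfies

$$\theta^+-\theta=-\Sigma^{-1}(y^*-m)+O(\beta^2)=O(\beta).$$

It follows from (4) that $m(\theta^+)=y^*+O(\beta^2)$. Moreover,

$$(1+\kappa)g^*\in(1+\kappa)t\,\partial F(y^*),\qquad (1+\kappa)g^*-\theta^+=O(\beta^2).$$

By (3), the norms at $\theta$ and $\theta^+$ differ by a factor $1+O(\beta)$. The new pair therefore satisfies (6) with a left-hand side $O(\beta^2)$, which is at most $\beta$ for small $\beta$.

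To bound the value, observe that (3), (4), and (6) give $\|x-m(g)\|_g^*=O(\beta)$. Apply (2) with $g$ in place of $\theta$. For every $z\in\mathcal P$,

$$t(F(x)-F(z))\le\langle g,x-m(g)\rangle+\langle g,m(g)-z\rangle\le O(\beta)\sqrt s+s\le2s.$$

Finally, (9) implies $Q(y)\le Q(x)+\beta^4$. Therefore

$$t(F(y)-F(x))\le\langle\theta,y-x\rangle+O(\beta^2)\le O(\beta)\sqrt s\le s.$$

Adding the last two estimates completes the proof. □

**Lemma 3.2.** Let $0<p\le1/3$. Algorithm 3.1 can be implemented with

$$O(n\sqrt s\,\ell\log n)+(s\ell/p)^{O(1)} \tag{10}$$

calls so that, with probability at least $1-p$, it returns a point $y\in\mathcal P$ satisfying (5).

**Proof.** Suppose first that the samples are exact. In coordinates where $\mu_\theta$ has mean zero and identity covariance, log-concavity bounds the fourth moment of each coordinate by an absolute constant. By Chebyshev's inequality, some $N_1$ polynomial in $s$ and $T/p$ ensures (7) in all iterations, except with probability $p/4$.

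Take $q:=\lceil4\log(4nT/p)\rceil$. Conditionally on the past, Lemma 2.2 shows that a given set $\mathcal C_i$ not containing $\mathcal E(\theta)$ is missed in Step 2 with probability at most $(3/4)^q$. Thus (8) holds in all iterations, except with probability $p/4$. If all iterations are accurate, Lemma 3.1 gives (5), because $\mathcal C\subseteq\mathcal P$ and $F=\langle c,\cdot\rangle$ on $\mathcal C$.

We now count the calls in Step 3. In an accurate iteration, $\widehat{\mathcal E}\subseteq3\mathcal B$. After mapping $\widehat{\mathcal E}$ onto the unit ball, $Q_J$ has Lipschitz constant at most $18t+1$. By Lemma 2.4(a) and (c), Step 3 needs at most $W|J|$ calls, for some $W=(s\ell)^{O(1)}$ with $W\ge1$.

Apply Lemma 2.3 with $\eta=1/W$ and $\Theta=18s/\varepsilon$. For a suitable

$$N_0=O\big(W(s\ell+\log(Tq/p))\big),$$

each of the $Tq$ points drawn in Step 2 violates at most $n/W$ constraints, except with total probability $p/4$. Then $|J|\le qn/W$ in every iteration. Steps 2 and 3 together use at most $2Tqn$ calls.

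A separation query for $\mathcal P$ costs at most $N_0$ calls. Generate each sample by a fresh run of Lemma 2.4(b), with error $p/(4T(N_1+q))$. The resulting process can be coupled with the exact one so that they differ with probability at most $p/4$. The cost of all samples is polynomial in $s$, $\ell$, $1/p$, and $\log n$.

This polynomial is $O(n)+(s\ell/p)^{O(1)}$, because $uv\le u^2+v^2$ and every fixed power of $\log n$ is $O(n)$. If $n\ge T/p$, then $q=O(\log n)$. Otherwise, $2Tqn$ is itself $(s\ell/p)^{O(1)}$. This proves the count (10) outside the four exceptional events. We abort a run if it would exceed this count or if a step cannot be executed. □

Because of the last rule, (10) bounds the number of calls even if the sets fail to contain a common ball.

For extremely small $\varepsilon$, Clarkson's method is preferable. The next lemma adapts his argument (Ref. 6) to our oracle. From here to the end of the section, we normalize

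$$a_0=0,\qquad r=L=1,\qquad\varphi(0)=0.$$

This costs one sweep and gives $-1\le\varphi^*\le0$. Put

$$\varphi_J:=\max_{i\in J}\varphi_i,\qquad\mathcal C_i(u):=\{x\in2\mathcal B:\varphi_i(x)\le u\}.$$

By (1), one call provides a separation oracle for $\mathcal C_i(u)$.

**Lemma 3.3.** With probability at least $2/3$, a point with $\varphi(x)\le\varphi^*+4\varepsilon$ can be found using $O(ns)+(s\ell)^{O(1)}$ calls.

**Proof.** Put $\delta:=\varepsilon^2/20$. Consider the levels $u\in(-1+\varepsilon\mathbb Z)\cap[-1,2]$ and the grid points in $2\mathcal B\cap(\delta\varepsilon/\sqrt s)\mathbb Z^s$. There are $\exp(O(s\ell))$ pairs $(x,u)$. Draw a collection $R$ of $O(s\ell/\eta)$ uniform indices, with $\eta$ specified below. By a union bound, with probability at least $2/3$ every pair with $\varphi_R(x)\le u$ has at most $\eta n$ indices with $\varphi_i(x)>u$.

Start with $J:=R$, and repeat the following round. By Lemma 2.4(d), find $z\in\mathcal B$ with $\varphi_J(z)\le\varphi^*+\varepsilon$. Let $u$ be the smallest level not below $\varphi_J(z)+\varepsilon$. Then $u\le\varphi^*+3\varepsilon$ and $z+\varepsilon\mathcal B\subseteq\mathcal C_J(u)$. By Lemma 2.4(a), find $y\in\mathcal C_J(u)$ of minimum norm within $\delta$. Round $(1-\delta)y+\delta z$ to a nearest grid point $x$. Then

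$$x\in\mathcal C_J(u),\qquad |x|^2\le\min_{w\in\mathcal C_J(u)}|w|^2+\varepsilon^2.$$

Make a sweep at $x$. Stop if $\varphi(x)\le u+\varepsilon$. Otherwise, add to $J$ all indices with $\varphi_i(x)>u$.

By Helly's theorem, there is a set $I$ of at most $s+1$ indices with $\varphi_I\ge\varphi^*$ on $2\mathcal B$. Each nonterminal round with $u<\varphi^*$ adds a new member of $I$.

There are at most four other possible levels. For each of them, let $y_u$ be the minimum-norm point of $\bigcap_i\mathcal C_i(u)$. Helly's theorem gives a set $I_u$ of at most $s+1$ indices such that $y_u$ also has minimum norm in $\mathcal C_{I_u}(u)$. If $x\in\mathcal C_{I_u}(u)$, then

$$|x-y_u|^2\le|x|^2-|y_u|^2\le\varepsilon^2,$$

and the procedure stops. Hence each nonterminal round at this level adds a new member of $I_u$.

There are thus at most $5s+6$ rounds. Each costs at most $n+W'|J|$ calls, where $W'=(s\ell)^{O(1)}$. Taking $\eta:=1/((5s+6)W')$ gives $|J|\le|R|+n/W'$ and proves the bound. We again abort if the bound would be exceeded. □

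We can now state the main result.

**Theorem 3.1.** Let Assumption 3.1 hold, let $0<\varepsilon\le1/2$, and put $\ell=\log(s/\varepsilon)$. There is a randomized algorithm which, with probability at least $2/3$, returns a point satisfying

$$\varphi(x)-\varphi^*\le\varepsilon Lr,$$

and which makes at most

$$Cn\min\{s,\ \sqrt s\,\ell^2\log n\}+(s\ell)^C \tag{11}$$

calls. Here $C$ is an absolute constant. If the $\varphi_i$ are convex and the calls return subgradients, the bound improves to

$$Cn\min\{s,\ \sqrt s\,\ell\log n\}+(s\ell)^C. \tag{12}$$

**Proof.** It suffices to achieve error $4\varepsilon$ in the normalized problem and then replace $\varepsilon$ by $\varepsilon/4$. Lemma 3.3 supplies the first entry of each minimum.

For the second entry of (11), bisect an interval $[u_-,u_+]$, initially $[-1,0]$. We maintain $u_-\le\varphi^*+\varepsilon$ and a stored point with value at most $u_++\varepsilon$. Initially this point is the origin.

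At the midpoint $u$, apply Lemma 3.2 to the sets $\mathcal C_i(u)$, with $c=0$ and $p=1/(3\lceil\log_2(1/\varepsilon)\rceil)$. If it returns a point $y\in2\mathcal B$ and a sweep confirms $\varphi(y)\le u+\varepsilon$, store $y$ and set $u_+:=u$. In all other cases, set $u_-:=u$.

The invariant can fail only if we reject a level $u\ge\varphi^*+\varepsilon$. At such a level, all sets contain $x^*+\varepsilon\mathcal B$. With probability at least $1-p$, (5) then gives $\mathrm{dist}(y,\mathcal C_i(u))\le\varepsilon/2$ for every $i$, so the level is accepted. After $\lceil\log_2(1/\varepsilon)\rceil$ tests, the stored point has error at most $3\varepsilon$ with probability at least $2/3$. Summing (10) over the tests proves (11).

In the convex case, one run in dimension $s+1$ suffices. Take

$$\mathcal C_i:=\{(x,\tau)\in\mathcal B\times[-2,2]:\varphi_i(x)\le\tau\},$$

and let $c$ select the coordinate $\tau$. Subgradients provide separation oracles. All these sets contain $\mathcal B\times[1,2]$, and the minimum of $\tau$ on their intersection is $\varphi^*$. The Lipschitz property gives $\varphi(x)\le F(x,\tau)$ on $\mathcal B\times[-2,2]$. Thus (5) yields $\varphi(x)\le\varphi^*+\varepsilon$, which proves (12). □

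Independent repetitions, each followed by a sweep, reduce the failure probability exponentially.

For comparison with the geometric rate of Ref. 1, suppose that $\varepsilon\le1/s$ and $n\ge(s\ell)^C$. A minimum of two numbers is at most their geometric mean. Hence (11) amounts to $O(s^{3/4}\sqrt{\log n})$ sweeps per digit of accuracy, and (12) to $O(\sqrt s\log n)$. The corresponding figure is $O(s^2)$ in Ref. 1 and $O(s)$ for optimal cutting-plane methods.

## 4. Lower Bound

We now take $f_i(z)=z_i$, so that (P) is the center problem with gauges. An algorithm is given the demand points and $a_0,r,L$. It learns about the gauges only through calls, and it must work for every choice of the returned subgradients.

Hiding a chain of constraints among many components follows Ref. 8, and random orthonormal directions are used in this way in Ref. 20. We combine these ideas with norms whose unit balls have long spikes that are hard to detect. Such bodies are familiar from lower bounds for approximating the diameter (Ref. 21).

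Put $H:=\log(ns)$. Suppose that $s/H$ exceeds a sufficiently large absolute constant and that $\varepsilon\le s^{-2}$. Define

$$K:=\Big\lfloor\sqrt{s/(64H)}\Big\rfloor,\qquad k:=\lceil60KH\rceil,$$

$$M:=\min\Big\{K,\Big\lfloor\tfrac1{13}\log\tfrac1{4s\varepsilon}\Big\rfloor\Big\},\qquad D:=KM.$$

Then $K\ge6$, $M\ge1$, and $Kk<s$. Write $x=(x_0,x_1,\dots,x_K)$, with $x_0\in\mathbb R^{s-Kk}$ and the other blocks in $\mathbb R^k$.

In each of the blocks $1,\dots,K$, independently choose $M$ uniformly random orthonormal vectors. Number them $v_1,\dots,v_D$ so that $v_j$ belongs to block $b$ when $j\equiv b\pmod K$. Put

$$\xi_j(x):=\langle v_j,x\rangle,\qquad\sigma_j(x):=\sum_{i<j,\ i\equiv j\ (\mathrm{mod}\ K)}\xi_i(x),\qquad c_j:=2^{-\lceil j/K\rceil}.$$

With $\lambda:=\sqrt{3K}$, let $\mathcal U_b^j$ consist of the vectors $w$ in block $b$ such that

$$|w|\le\lambda,\qquad|\langle w,v_i\rangle|\le1\quad\text{for all }i\le j.$$

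Define

$$N_b^j(x):=\max_{w\in\mathcal U_b^j}\langle w,x\rangle,\qquad N(x):=\max_{1\le b\le K}N_b^D(x),$$

and let $w_b^j(x)$ be the maximizer of least norm.

For $2\le j\le D$, define the linear function

$$\nu_j:=\omega_j(\sigma_{j-1}+K\xi_{j-1})+(1-\omega_j)(\sigma_j-K\xi_j), \tag{13}$$

where $\omega_j\in(0,1)$ is determined by

$$\frac{\omega_j}{1-\omega_j}=\frac{(K+2)c_j}{(K-2)c_{j-1}}\le1+\frac6K. \tag{14}$$

Choose $\pi(2),\dots,\pi(D)$ independently and uniformly from $\{2,\dots,n\}$. Let $d_1:=\frac32v_1$, and let $d_2,\dots,d_n$ be fixed distinct points of the unit ball in block 0. The instance is

$$\varphi_1(x):=\max\{|\langle v_1,x-d_1\rangle|,\ |x-d_1|/K\},$$

$$\varphi_i(x):=\max\Big\{N_1^D(x),\dots,N_K^D(x),\ |x_0-d_i|,\ \max_{j:\pi(j)=i}\nu_j(x)\Big\},\qquad i\ge2,$$

where an empty inner maximum is omitted. Each $\varphi_i$ is a gauge evaluated at $x-d_i$. A call returns a subgradient of the first maximal term in the displayed order, with the $\nu_j$ ordered by $j$. For $N_b^D$, it returns $w_b^D(x)$.

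The point $\bar x:=\sum_jc_jv_j$ satisfies $N(\bar x)\le1$ and $\sigma_j(\bar x)=1-2c_j$. By (14), $\nu_j(\bar x)=1$. It follows that $\varphi^*\le\varphi(\bar x)\le1$. Assumption 3.1 holds with $a_0=0$ and $r=L=2K$, and

$$\alpha:=\varepsilon Lr\le s\varepsilon\le\tfrac14e^{-13M}. \tag{15}$$

We first show that an approximate solution must have a substantial component along the last vector.

**Lemma 4.1.** If $\varphi(x)\le1+\alpha$, then $\sigma_D(x)+K\xi_D(x)>N(x)$.

**Proof.** Put $e_j:=c_j-\xi_j(x)$, and let $E_j$ be the sum of the $e_i$ with $i<j$ in the same block. The inequality $\varphi_1(x)\le1+\alpha$ gives $e_1\le\alpha$. By (13) and (14), the inequality $\nu_j(x)\le1+\alpha$ gives

$$e_j\le\frac{\omega_j}{1-\omega_j}\Big(e_{j-1}+\frac{E_{j-1}}K\Big)+\frac{E_j}K+\frac{3\alpha}K. \tag{16}$$

Let $\rho:=1+12/K\le3$. We show by induction that $e_j\le\alpha\rho^j$. If this holds for all smaller indices, then for $i\le j$,

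$$E_i\le\frac{\alpha\rho^i}{\rho^K-1}\le\frac{\alpha\rho^i}{12}\le\alpha\rho^{j-1}.$$

Substitution in (16) yields

$$e_j\le\alpha\rho^{j-1}\Big(1+\frac6K+\frac2K+\frac1K+\frac3K\Big)=\alpha\rho^j.$$

By (15), each of $\alpha,e_D,E_D$ is now at most $\alpha e^{12M}\le c_D/4$. Consequently,

$$K\xi_D(x)\ge\tfrac92c_D,\qquad N(x)-\sigma_D(x)\le\alpha+2c_D+E_D\le\tfrac52c_D.\qquad\square$$

For a given $j$, let $x_b^\perp$ be the component of $x_b$ orthogonal to $v_1,\dots,v_j$. Call $x$ *$j$-regular* if, for every $i>j$, with $b$ the block of $v_i$,

$$|\langle v_i,w_b^j(x)\rangle|\le1,\qquad|\xi_i(x)|\le|x_b^\perp|/\lambda. \tag{17}$$

**Lemma 4.2.** If $x$ is $j$-regular, then $N_b^D(x)=N_b^j(x)$ and $w_b^D(x)=w_b^j(x)$ for every $b$. Moreover,

$$\sigma_i(x)+K|\xi_i(x)|\le N(x)\quad\text{for all }i>j. \tag{18}$$

In particular, $\nu_i(x)\le N(x)$ for $i\ge j+2$.

**Proof.** By (17), $w_b^j(x)$ belongs to the smaller set $\mathcal U_b^D$. This proves the first assertion.

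Fix $i>j$ in block $b$, and let $v$ be the sum of those vectors among $v_1,\dots,v_j$ which lie in this block. Since $M\le K$, the vector $v+\sqrt{2K}\,x_b^\perp/|x_b^\perp|$ belongs to $\mathcal U_b^j$. If $x_b^\perp=0$, use $v$ instead. Hence

$$N(x)\ge\langle v,x\rangle+\sqrt{2K}\,|x_b^\perp|.$$

On the other hand, (17) gives

$$\sigma_i(x)+K|\xi_i(x)|\le\langle v,x\rangle+(M+K)|x_b^\perp|/\lambda.$$

As $(M+K)/\lambda\le2\sqrt{K/3}\le\sqrt{2K}$, this proves (18). The last assertion follows from (13). □

**Theorem 4.1.** There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$, $H=\log(ns)$, $s\ge C_0H$, and $0<\varepsilon\le s^{-2}$. Suppose that a randomized algorithm achieves error $\varepsilon Lr$ with probability at least $2/3$ on every center problem with gauges satisfying Assumption 3.1. Then its worst-case number of calls is at least

$$c_0\,n\min\Big\{\frac sH,\ \sqrt{\frac sH}\,\log\frac s\varepsilon\Big\}. \tag{19}$$

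**Proof.** Suppose that the algorithm makes at most $(n-1)(D-1)/10$ calls. We run it on the random instance, using a simulated oracle with a counter $j$, initially one. This oracle replaces $N_b^D,w_b^D$ by $N_b^j,w_b^j$ and omits all $\nu_i$ with $i\ge j+2$. If $j<D$, it increases the counter by one after answering a call with index $\pi(j+1)$.

Fix the algorithm's random choices and $\pi$. Whether a particular call is made at counter $j$, and the point of that call, are determined by $v_1,\dots,v_j$. The same holds for the output. Conditionally on these vectors, each later $v_i$ is uniform on the unit sphere of a subspace of dimension at least $k/2$.

For a uniform unit vector $v\in\mathbb R^h$ and a fixed unit vector $w$, we have $\Pr(|\langle v,w\rangle|>a)\le2e^{-ha^2/2}$. Each inequality in (17) therefore fails with probability at most

$$2e^{-k/(12K)}\le2(ns)^{-5}.$$

There are at most $ns$ points, including the output, and at most $2s$ inequalities per point. Thus, except with probability less than $1/24$, every point is regular for its counter. By Lemma 4.2 and the rule for ties, the simulated and actual runs then coincide. If the final counter is less than $D$, Lemmas 4.1 and 4.2 show that the output has value greater than $1+\alpha\ge\varphi^*+\alpha$.

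It remains to bound the probability that the simulated counter reaches $D$. Call the phase with counter $j<D$ *short* if the counter increases within $(n-1)/2$ calls. Until the index $\pi(j+1)$ is called in this phase, the answers do not depend on it. Each phase is therefore short with probability at most $1/2$.

To reach $D$ within the assumed budget, at least $4(D-1)/5$ phases must be short. By Markov's inequality, this has probability at most $5/8$. The success probability on the random instance is consequently less than $5/8+1/24=2/3$, a contradiction.

Finally, $\varepsilon\le s^{-2}$ implies $\log(1/(s\varepsilon))\ge\ell/3$. For sufficiently large $C_0$, the definitions of $K$ and $M$ show that $(n-1)(D-1)/10$ is at least (19). □

Suppose that the hypotheses of Theorem 4.1 hold and that $n\ge(s\ell)^C$. Then the convex bound (12) and the lower bound (19) differ by a factor $O(\log^{3/2}n)$. For quasiconvex functions, a further factor of at most $\ell$ remains, caused by the bisection over levels. We do not know whether it is necessary, nor how small the polynomial threshold on $n$ can be made. When $n$ and $1/\varepsilon$ are also polynomially bounded in $s$, both classes have complexity $n\sqrt s$ up to powers of $\log s$.
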